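# Dual-Objective Value Decomposition with a Single Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that combine two hard requirements are awkward to express as discounted sums. Sharpless, Hirsch, Tonkens, Shinde and Herbert showed that two such tasks, **Reach-Always-Avoid** (RAA) and **Reach-Reach** (RR), decompose exactly into reach, avoid and reach-avoid problems. Their proof takes ten lemmas, most of which construct optimal feedback policies. We prove the same theorems from one elementary lemma: any state on a trajectory can be reached by a memoryless policy that never leaves the states of that trajectory. We also recover the Bellman equations and the existence of one augmented policy that is optimal from every initial state. The proof shows in addition that RAA needs no state augmentation when the initial state is fixed.

## 1 Introduction

Hamilton-Jacobi (HJ) formulations of reinforcement learning (RL) score a trajectory by its best reward or its worst penalty. Sharpless et al. [1] extended them to pairs of objectives. Their main theorems reduce RAA to an avoid problem and a reach-avoid problem, and reduce RR to three reach problems.

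Over arbitrary action sequences, these reductions follow by cutting a trajectory at a suitable time. The theorems, however, concern feedback policies, and passing to feedback takes most of the work. In [1], an optimal policy is first built for each subproblem, by a recursion over level sets for reach-avoid (Lemma 2 there) and an induction on arrival times for reach (Lemma 6). These policies are then joined by switching rules, each verified by a case analysis (Lemmas 5 and 10).

We proceed in the opposite order. A shortest path turns any RAA trajectory directly into a memoryless policy that does at least as well. The reach-avoid value is then trapped between two equal quantities, so no reach-avoid policy has to be constructed separately. The same lemma handles RR, which is an ordinary reach problem on the augmented states.

**This note contributes:**

1. A self-contained proof of both decompositions (Theorems 1 and 2) from one lemma, with no recursion on values and no switching test.
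2. A short proof that the augmentation is sufficient, simultaneously for all initial states (Theorem 3).
3. The observation that the RAA inequality in Theorem 3 of [1] is always an equality.

## 2 Related Works

**Value Decomposition.** Theorems 1–3 and Corollaries 1–2 are due to [1], apart from the equality in item 3 above. Cutting a trajectory and replacing its tail by an optimal one is the usual dynamic programming argument, and it underlies Lemmas 4 and 9 of [1]. We use it too. As summarized in [3, 5], the work [2] extends the decomposition to a broad class of temporal logic tasks. Hirsch, Sharpless and Herbert [4, 5] prove adversarial versions in continuous time. Their values are defined through control signals and non-anticipative strategies, so the passage to memoryless feedback does not arise there.

**Policies for Temporal Logic.** The closest later treatment of that passage is by So et al. [3]. They introduce a timer state and optimal witness times, argue by backward induction on the timer, and compose the resulting policies by switching. They cover more tasks and obtain optimality after every history. The theorems of [1] need none of these devices.

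**Games on Graphs.** Our tools are classical in this area. Removing loops to obtain a memoryless strategy is folklore. Reaching several targets reduces to reaching one in a product graph [6]. Recording running extrema makes an extremal payoff independent of finite prefixes [7]. Merging strategies by always obeying the one of least index is familiar from positional determinacy proofs for parity games [8]. Our contribution is an arrangement of these ideas that makes the policy constructions of [1, 3] unnecessary here. No cited result is used in the proofs.

## 3 Problem Definition

As in [1], a Markov decision process (MDP) has finite nonempty state and action sets $\mathcal S,\mathcal A$ and deterministic dynamics $f:\mathcal S\times\mathcal A\to\mathcal S$. A *trajectory from $s$* is a sequence $\xi=(s_0,s_1,\dots)$ with $s_0=s$ and $s_{t+1}=f(s_t,a_t)$ for some actions $a_t$. A *policy* is a map $\pi:\mathcal S\to\mathcal A$. It generates the trajectory $(s_t^\pi)$ by taking $a_t=\pi(s_t^\pi)$.

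Given rewards $r,r_1,r_2:\mathcal S\to\mathbb R$ and a negated penalty $q:\mathcal S\to\mathbb R$, the payoffs to be maximized are
$$
J_{\rm RAA}(\xi)=\min\Big\{\max_t r(s_t),\ \min_t q(s_t)\Big\},\qquad
J_{\rm RR}(\xi)=\min\Big\{\max_t r_1(s_t),\ \max_t r_2(s_t)\Big\}.
$$
We write $V^\pi_{\rm RAA}(s)$ and $V^\pi_{\rm RR}(s)$ for the payoffs that $\pi$ earns from $s$. Every payoff in this note takes finitely many values, so all maxima and minima are attained.

The subproblems involve the optimal avoid and reach values
$$
V_{\rm A}^*(s)=\max_\pi\min_t q(s_t^\pi),\qquad
V_{{\rm R}i}^*(s)=\max_\pi\max_t r_i(s_t^\pi)\quad(i=1,2).
$$

## 4 Augmenting States with Running Extrema

The augmented MDP of [1] has states $(s,y,z)$, where $y$ and $z$ range over the finitely many values of the two objective functions. An *augmented policy* $\bar\pi$ maps these triples to actions. Its payoffs from $s$ are written $V^{\bar\pi}_{\rm RAA}(s)$ and $V^{\bar\pi}_{\rm RR}(s)$. Below, $s'=f(s,a)$.

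### 4.1 The RAA augmentation

The initial state is $\bar s=(s,r(s),q(s))$, and action $a$ sends $(s,y,z)$ to
$$\big(s',\ \max\{y,r(s')\},\ \min\{z,q(s')\}\big).$$

### 4.2 The RR augmentation

The initial state is $\bar s=(s,r_1(s),r_2(s))$, and action $a$ sends $(s,y,z)$ to
$$\big(s',\ \max\{y,r_1(s')\},\ \max\{z,r_2(s')\}\big).$$

In both problems, trajectories $\xi$ from $s$ correspond one-to-one to augmented trajectories $(s_t,y_t,z_t)$ from $\bar s$. The running extrema $y_t,z_t$ eventually equal the extrema over all time, so the payoff is
$$
J(\xi)=\lim_{t\to\infty}\min\{y_t,z_t\}. \tag{1}
$$

## 5 Value Decomposition and Optimal Policies

We state the results here and prove them in the appendix.

### 5.1 Reduction of RAA to avoid and reach-avoid

**Theorem 1.** *Let $r_{\rm RAA}=\min\{r,V_{\rm A}^*\}$. For every $s\in\mathcal S$,*
$$
\max_{\bar\pi}V^{\bar\pi}_{\rm RAA}(s)=\max_\pi\max_t\min\Big\{r_{\rm RAA}(s_t^\pi),\ \min_{\tau\le t}q(s_\tau^\pi)\Big\}.
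$$

**Corollary 1.** *This common value $V^*_{\rm RAA}(s)$ obeys*
$$
V^*_{\rm RAA}(s)=\min\Big\{q(s),\ \max\big\{r_{\rm RAA}(s),\ \max_a V^*_{\rm RAA}(f(s,a))\big\}\Big\}.
$$

### 5.2 Reduction of RR to three reach problems

**Theorem 2.** *Let $r_{\rm RR}=\max\big\{\min\{r_1,V^*_{\rm R2}\},\ \min\{r_2,V^*_{\rm R1}\}\big\}$. For every $s\in\mathcal S$,*
$$
\max_{\bar\pi}V^{\bar\pi}_{\rm RR}(s)=\max_\pi\max_t r_{\rm RR}(s_t^\pi).
$$

**Corollary 2.** *This common value $V^*_{\rm RR}(s)$ obeys*
$$
V^*_{\rm RR}(s)=\max\Big\{r_{\rm RR}(s),\ \max_a V^*_{\rm RR}(f(s,a))\Big\}.
$$

### 5.3 Sufficiency of the augmentation

**Theorem 3.** *For every $s\in\mathcal S$, with $\xi$ ranging over all trajectories from $s$,*
$$
\begin{aligned}
\max_\pi V^\pi_{\rm RAA}(s)&=\max_{\bar\pi}V^{\bar\pi}_{\rm RAA}(s)=\max_\xi J_{\rm RAA}(\xi),\\
\max_\pi V^\pi_{\rm RR}(s)&\le\max_{\bar\pi}V^{\bar\pi}_{\rm RR}(s)=\max_\xi J_{\rm RR}(\xi).
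\end{aligned}
$$
*Moreover, each problem has a single augmented policy that is optimal from every $s$.*

Memory therefore plays a different role in the two problems, as two examples adapted from Figure 3 of [1] show.

For RR, memory can be needed from a single initial state. Let $m$ lead to either $u_1$ or $u_2$, each of which leads back to $m$, and let $r_i$ be the indicator of $u_i$. From $m$, every policy earns $0$, while an alternating trajectory earns $1$.

For RAA, memory is needed only to serve several initial states at once. Take the transitions $g\to m$, $m\to b$, $m\to c$, $b\to b$ and $c\to g$. Let $r(g)=2$ with $r=0$ elsewhere, and let $q(c)=1$ with $q=2$ elsewhere. The policy choosing $m\to b$ earns $2$ from $g$ and $0$ from $m$. The policy choosing $m\to c$ earns $1$ from both. Neither is optimal from both states.

## 6 Conclusions

Both decompositions follow from one shortest path and one replacement of a tail. The proofs also show how to compose optimal behavior from a given state: follow an optimal policy for the decomposed problem until its payoff is attained, then follow an optimal policy for the remaining objective. The particular switching formulas in the appendix of [1] are not part of the theorem statements, and we do not rederive them. As in [1], the argument relies on deterministic dynamics.

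# Appendix

### Proof Notation

Fix an initial state $s$. For a payoff $J$, we write $\max_\pi J$, $\max_{\bar\pi}J$ and $\max_\xi J$ for its maximum over the trajectories from $s$ generated by policies, by augmented policies and by arbitrary actions. Each class contains the previous one, so
$$
\max_\pi J\le\max_{\bar\pi}J\le\max_\xi J. \tag{2}
$$

## A Proof of the RAA Theorem

**Lemma 1.** *In any MDP, let $\xi$ be a trajectory from $s$ and let $u$ be a state on $\xi$. Some policy, started at $s$, visits $u$ and visits only states on $\xi$. Consequently, for any real functions $r,q$ on the states,*
$$\max_\pi J=\max_\xi J$$
*when $J$ is the reach payoff $\max_t r(s_t)$, the avoid payoff $\min_t q(s_t)$, or their minimum $J_{\rm RAA}$.*

*Proof.* Let $C$ be the set of states on $\xi$. A prefix of $\xi$ leads from $s$ to $u$ inside $C$, so there is a shortest such path. It repeats no state, so we can define $\pi$ at its states before $u$ so as to follow it. At every other state of $C$, including $u$, let $\pi$ take an action that $\xi$ takes there; this action leads into $C$. Define $\pi$ arbitrarily outside $C$. From $s$, this policy reaches $u$ and stays in $C$.

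For the consequence, choose $u$ to maximize $r$ along $\xi$. Replacing $\xi$ by the trajectory of $\pi$ then lowers neither $\max_t r$ nor $\min_t q$. ∎

In particular, $V^*_{\rm A}$, $V^*_{\rm R1}$ and $V^*_{\rm R2}$ are also the maxima of their payoffs over all trajectories.

*Proof of Theorem 1.* Let $J=J_{\rm RAA}$ and
$$
K(\xi)=\max_T\min\Big\{r(s_T),\ V^*_{\rm A}(s_T),\ \min_{t\le T}q(s_t)\Big\}.
$$
The right-hand side of the theorem is $\max_\pi K$. We claim that
$$
\max_\xi J\overset{\text{Lemma 1}}{=}\max_\pi J\overset{(a)}{\le}\max_\pi K\le\max_\xi K\overset{(b)}{\le}\max_\xi J. \tag{3}
$$

(a) Given any $\xi$, let $T$ maximize $r(s_T)$. The tail of $\xi$ from time $T$ is a trajectory from $s_T$, so $V^*_{\rm A}(s_T)\ge\min_t q(s_t)$. Hence $K(\xi)\ge J(\xi)$.

(b) Given any $\xi$, let $T$ attain $K(\xi)$. Let $\xi'$ follow $\xi$ until time $T$ and then follow a policy attaining $V^*_{\rm A}(s_T)$. Then $\xi'$ visits $s_T$, and its least value of $q$ is $\min\{V^*_{\rm A}(s_T),\min_{t\le T}q(s_t)\}$. Hence $J(\xi')\ge K(\xi)$.

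All terms of (3) are therefore equal, and by (2) they equal $\max_{\bar\pi}J$. ∎

*Proof of Corollary 1.* Write $\xi^+=(s_1,s_2,\dots)$. Separating $T=0$ from $T\ge1$ gives
$$K(\xi)=\min\big\{q(s),\ \max\{r_{\rm RAA}(s),K(\xi^+)\}\big\}.$$
The right side is nondecreasing in $K(\xi^+)$. Maximize over the first action $a$ and the trajectory $\xi^+$ from $f(s,a)$, using $V^*_{\rm RAA}=\max_\xi K$ from (3). ∎

## B Proof of the RR Theorem

*Proof of Theorem 2.* Let $J=J_{\rm RR}$ and $K(\xi)=\max_T r_{\rm RR}(s_T)$. Here $y_t$ and $z_t$ are both nondecreasing, so (1) reads $J=\max_t\min\{y_t,z_t\}$. Thus $J$ is a reach payoff on the augmented MDP, while $K$ is a reach payoff on the original one. Applying Lemma 1 to each gives
$$
\max_{\bar\pi}J=\max_\xi J,\qquad \max_\pi K=\max_\xi K. \tag{4}
$$
It remains to show that $\max_\xi J=\max_\xi K$.

($\le$) Given $\xi$, let $r_i$ attain its maximum along $\xi$ at time $T_i$. By symmetry assume $T_1\le T_2$. The tail from time $T_1$ visits $s_{T_2}$, so $V^*_{\rm R2}(s_{T_1})\ge r_2(s_{T_2})$. Hence $K(\xi)\ge\min\{r_1(s_{T_1}),r_2(s_{T_2})\}=J(\xi)$.

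($\ge$) Given $\xi$, by symmetry assume $K(\xi)=\min\{r_1(s_T),V^*_{\rm R2}(s_T)\}$ for some $T$. Let $\xi'$ follow $\xi$ until time $T$ and then follow a policy attaining $V^*_{\rm R2}(s_T)$. Along $\xi'$, the reward $r_1$ takes the value $r_1(s_T)$ and $r_2$ takes the value $V^*_{\rm R2}(s_T)$. Hence $J(\xi')\ge K(\xi)$. ∎

*Proof of Corollary 2.* We have $K(\xi)=\max\{r_{\rm RR}(s),K(\xi^+)\}$ and $V^*_{\rm RR}=\max_\xi K$. Maximize over the first action and $\xi^+$. ∎

## C Proof of the Optimality Theorem

*Proof of Theorem 3.* The two displayed lines are contained in (2), (3) and (4). It remains to find, for either problem, one augmented policy that is optimal from every state.

List the states as $s^1,\dots,s^n$ with optimal values $v_1\ge\dots\ge v_n$. Let $\bar\pi_i$ be optimal from $s^i$, and let $C_i$ be the set of augmented states that it visits from $\bar s^i$. For $x\in\bigcup_i C_i$, call the least $i$ with $x\in C_i$ the *index* of $x$, and set $\bar\pi(x)=\bar\pi_i(x)$. Define $\bar\pi$ arbitrarily elsewhere.

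Run $\bar\pi$ from $\bar s^k$, whose index is at most $k$. A state of index $i$ is followed by a state of $C_i$, so the index stays defined and never increases. It therefore settles at some $i\le k$. From then on, the run coincides with a tail of the run of $\bar\pi_i$ from $\bar s^i$. By (1), the two runs have the same payoff. So $\bar\pi$ earns $v_i\ge v_k$ from $s^k$ and is optimal there. ∎
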